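# The Sample Complexity of Classifier-Independent Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

For each binary classification problem, optimal transport provides a single attack that forces the adversarial Bayes-optimal error on every classifier. We determine how much data is needed to learn such an attack to accuracy $\eta$. (1) For arbitrary attack models, we give a one-pass learning algorithm and a general lower bound. For $k$-pixel attacks on $\{0,1\}^d$, they place the sample complexity at $2^{d-2k}/\eta^2$, up to a factor $O(\sqrt k)$. (2) For every norm on $\mathbb R^d$, we find the sample complexity up to constants depending only on $d$, with no logarithmic loss. It is governed by the smallest cap of the unit ball. Under bounded densities, the minimax rate is $n^{-2/(d+5)}$ for $\ell_2$ attacks and $n^{-1/(d+2)}$ for $\ell_1$ and $\ell_\infty$ attacks, and every other norm lies between these two. It follows that, for every norm and dimension, the optimal attack is polynomially harder to learn than the optimal robust classifier.

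## 1 Introduction

### 1.1 Context

Bhagoji et al. (2019), Pydi and Jog (2020) and Dohmatob (2020) expressed the smallest achievable adversarial error through an optimal transport cost between the class-conditional distributions. Dohmatob (2020, Section 3.3) read the transport plan as an attack. This attack is a fixed rule for perturbing inputs, chosen before the classifier, after which even the Bayes classifier of the perturbed data errs at the optimal adversarial rate. That paper proposes to compute the attack from samples by bipartite matching and to use it for data augmentation. It also remarks that any such computation should suffer from the curse of dimensionality.

A matching, however, only says how to perturb the sample. An attack must act on fresh inputs, and must succeed against a classifier that knows both the attack and the true distribution. We determine how many samples this takes.

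### 1.2 Overview of related works

**Optimal attacks for known distributions.** Besides the papers above, Cranko et al. (2019), Bose et al. (2020), Meunier et al. (2021) and Frank and Niles-Weed (2024) study attacks that work against whole families of classifiers, and the associated equilibria. To our knowledge, no minimax bounds were known for learning an attack that is optimal against all classifiers on fresh data.

**Learning the value or the classifier.** Harel and Mannor (2012) analysed the matching estimate of the transport cost. They showed that this particular estimator needs exponentially many samples on the sphere. Yang et al. (2020) built robust nearest-neighbour classifiers by pruning the sample, and Bhattacharjee and Chaudhuri (2020) studied the consistency of such rules. Recent rates for the defender include Hanneke and Shaeiri (2026), Morris et al. (2026) and Zhang et al. (2026). Comparison with a slightly different budget, which we also allow, appears in Ashtiani et al. (2023).

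**Techniques.** Our algorithm applies online gradient descent (Zinkevich, 2003) to a stochastic saddle-point problem, as in Nemirovski et al. (2009). Its inner step is a conditional value-at-risk, used for robust training by Robey et al. (2022). Learning fractional assignments from samples is studied by Lavastida et al. (2021). We also use sample compression (Littlestone and Warmuth, 1986), the hypercube method of Assouad (1983), and the classical comparison of caps with Macbeath regions (Ewald et al., 1970; Bárány and Larman, 1988).

### 1.3 Summary of main contributions

- In Section 3 we prove an upper and a lower bound for general attack models, and apply them to pixel attacks.
- In Section 4 we treat every norm on $\mathbb R^d$, with data in the unit ball. Suppose the learned attack has budget $\varepsilon$ and must come within $\eta$ of the best attack of budget $(1-\delta)\varepsilon$. Over all distributions, the sample complexity is, up to factors $C^{\pm d}$,
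$$
\frac1{\varepsilon^{d}}\cdot\frac{\delta}{v(\delta)}\cdot\frac1{\max(\delta,\eta)}\cdot\frac1{\eta^2},
$$
where $v(\delta)$ is the smallest relative volume of a cap of width $\delta$. For bounded densities and $\delta=0$, it is of order $\varepsilon^{-d}\eta^{-2}/v(\eta)$.
- In Section 4.3 we deduce the rates for all $\ell_p$ norms. We also show that the attacker needs at least of order $1/(\eta\log(1/\eta))$ times as many samples as the defender.

## 2 Preliminaries

### 2.1 Classification framework

The feature space $\mathcal X$ is Polish, and the labels $1,2$ are equiprobable. A problem is a pair $P=(P^1,P^2)$ of class-conditional probability measures. We write $\mathsf{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The letter $C$ denotes absolute constants. The notation $\asymp_d$ means equality up to factors depending only on $d$.

### 2.2 Attacks and their overlap

An *attack model* is a closed set $\Omega\subseteq\mathcal X^2$ containing the diagonal. Put $\Omega(x)=\{z:(x,z)\in\Omega\}$. An *attack* is a pair $a=(a_1,a_2)$ of Markov kernels with $a_k(x,\Omega(x))=1$, where $a_k$ is applied to inputs of class $k$. Its *overlap* is
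$$
\mathsf{ov}(a;P):=1-\mathsf{TV}(a_1P^1,a_2P^2).
$$
Every classifier has error at least $\mathsf{ov}(a;P)/2$ on the attacked data.

In a metric space, an attack has *budget* $r$ if $\Omega(x)$ is the closed ball $B(x,r)$. We write $A^r=\bigcup_{z\in A}B(z,r)$. Let $\mathsf{err}_r(h)$ be the probability that a classifier $h$ gives a wrong label to some point within distance $r$ of the input, and let $\mathsf{err}^*_r=\inf_h\mathsf{err}_r(h)$. Set
$$
O_r(P):=\sup\ \mathbb P\big(\operatorname{dist}(X_1,X_2)\le 2r\big),
$$
where the supremum is over couplings of $P^1$ and $P^2$. In the spaces considered below, $O_r(P)$ is the best overlap at budget $r$, and it equals $2\,\mathsf{err}_r^*$ (Bhagoji et al., 2019; Pydi and Jog, 2020; Dohmatob, 2020). For a norm on $\mathbb R^d$, the theorem of Strassen (1965) gives
$$
O_r(P)=\inf_{U\text{ closed}}\ \big[P^1(U^c)+P^2(U^{2r})\big].\tag{1}
$$

**Definition 1 (Sample complexity of attacking).** Let $\mathcal P$ be a class of problems. We denote by $n^*(\mathcal P;\varepsilon,\delta,\eta)$ the least $n$ for which some possibly randomized learner, given $n$ independent samples of each class, returns an attack $\hat a$ of budget $\varepsilon$ such that
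$$
\mathbb E\,\mathsf{ov}(\hat a;P)\ge O_{(1-\delta)\varepsilon}(P)-\eta\qquad\text{for all }P\in\mathcal P.
$$

Proofs not given in the text are in Appendix B.

## 3 Learning an attack under a general attack model

### 3.1 An online algorithm

An attack that aims each input at one point overfits the sample. We prevent this by requiring the output of the attack to be dominated by a finite measure $m$ on $\mathcal X$. Define
$$
c(x,A):=\min\{1,m(\Omega(x)\cap A)\},\qquad
W(m):=\inf_{A\text{ Borel}}\Big[\int c(x,A)\,dP^1(x)+\int c(x,A^c)\,dP^2(x)\Big].
$$

For a Borel function $f:\mathcal X\to[0,1]$, the *response* $k_f(x,\cdot)$ fills $\Omega(x)$ starting from the largest values of $f$. Precisely, let $\tau$ be the least $s\in[0,1]$ with $m(\Omega(x)\cap\{f>s\})\le1$. Then $k_f(x,\cdot)$ equals $1$ on $\Omega(x)\cap\{f>\tau\}$ and vanishes off $\Omega(x)\cap\{f\ge\tau\}$. On $\Omega(x)\cap\{f=\tau\}$ it is the largest constant in $[0,1]$ for which $\int k_f(x,\cdot)\,dm\le1$.

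> **Algorithm 1.** *Input:* a finite measure $m$ and samples $X_1^t\sim P^1$, $X_2^t\sim P^2$ for $t=1,\dots,n$.
>
> 1. Set $f_1\equiv1/2$ and $\gamma=\sqrt{m(\mathcal X)/(8n)}$.
> 2. For $t=1,\dots,n$, put $k_t^1=k_{f_t}(X_1^t,\cdot)$ and $k_t^2=k_{1-f_t}(X_2^t,\cdot)$. Let $f_{t+1}$ be $f_t-\gamma(k_t^1-k_t^2)$, clipped to $[0,1]$.
> 3. Return $\hat a_1(x,dz)=\frac1n\sum_tk_{f_t}(x,z)\,m(dz)$ and $\hat a_2(x,dz)=\frac1n\sum_tk_{1-f_t}(x,z)\,m(dz)$, leaving any missing mass at $x$.

**Theorem 1 (Learning a dominated attack).** *For every attack model, finite measure $m$ and problem $P$, Algorithm 1 satisfies*
$$
\mathbb E\,\mathsf{ov}(\hat a;P)\ge W(m)-3\sqrt{m(\mathcal X)/n}.
$$

**Lemma 1.** *For every coupling $(X_1,X_2)$ of $P^1$ and $P^2$, we have $W(m)\ge\mathbb P\big(m(\Omega(X_1)\cap\Omega(X_2))\ge1\big)$.*

*Proof.* On this event, $c(X_1,A)+c(X_2,A^c)\ge1$ for every $A$. ∎

### 3.2 A lower bound from rigid configurations

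Learning is hard when every successful attack must preserve the fine structure of its input distribution.

**Definition 2 (Rigid configuration).** A *rigid configuration of size $N$ and depth $J\ge1$* consists of:

- probability measures $\mu_c$, $c\in[N]\times\{0,1\}$, carried by pairwise disjoint Borel sets called *cells*;
- pairwise disjoint Borel sets $S_c$, called *targets*;
- a probability measure $\nu$.

With $\mu=\frac1{2N}\sum_c\mu_c$, we require that every attack $a$ satisfy
$$
\beta(a):=\frac1{2N}\sum_c a_1\mu_c(\mathcal X\setminus S_c)\le 2J\cdot\mathsf{TV}(a_1\mu,a_2\nu).\tag{2}
$$

**Theorem 2 (The cost of rigidity).** *Given a rigid configuration and $0<\eta\le1/(1000J)$, put $\alpha=40\eta$ and*
$$
P_\theta:=\mu+\frac{\alpha}{2N}\sum_{i=1}^N\theta_i(\mu_{i,1}-\mu_{i,0}),\qquad\theta\in\{0,1\}^N.
$$
*Any learner with $\mathbb E\,\mathsf{ov}(\hat a;(P_\theta,\nu))\ge1-\eta$ for all $\theta$ needs $n>N/(3200\eta^2)$.*

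### 3.3 Case study: pixel attacks

**Corollary 1.** *Let $\mathcal X=\{0,1\}^d$ with the Hamming distance, and let $\mathcal P$ contain all problems. For integers $1\le k<d/2$ and $0<\eta\le10^{-3}$,*
$$
\frac{2^{d-2k}}{6400\,\eta^2}\le n^*(\mathcal P;k,0,\eta)\le\frac{19\sqrt k\;2^{d-2k}}{\eta^2}.
$$

*Proof.* Two points at distance at most $2k$ lie in a common subcube of dimension $2k$. In that subcube, each ball of radius $k$ has $\frac12\big(4^k+\binom{2k}k\big)$ points. So the two balls share at least $\binom{2k}k\ge4^k/(2\sqrt k)$ points. The upper bound follows from Theorem 1 and Lemma 1, with $m$ the counting measure divided by $\binom{2k}k$.

For the lower bound, write points as $(x,y)$ with $x\in\{0,1\}^{2k+1}$. Let $e_j$ have ones exactly in its first $j$ coordinates. For $j\in\{0,1\}$, let $\mu_{y,j}$ be the point mass at $(e_j,y)$, and let $S_{y,j}=\{(x,y):|x|=k+j\}$. Let $\nu$ be uniform on the points $(e_{2k+j},y)$.

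Let $\varphi$ be the weight $|x|$ clipped to $[k-1,k+1]$. After an attack, the point $(e_j,y)$ has $\varphi\le k+j$, with equality only in $S_{y,j}$. After an attack, the point $(e_{2k+j},y)$ has $\varphi\ge k+j$. Hence
$$
\beta(a)\le\int\varphi\,d(a_2\nu-a_1\mu)\le2\,\mathsf{TV}(a_1\mu,a_2\nu).
$$
The configuration is therefore rigid, with $J=1$ and $N=2^{d-2k-1}$.

Couple $(e_j,y)$ with $(e_{2k+j},y)$, and couple the surplus mass at $(e_1,y)$ with $(e_{2k},y)$. This shows $O_k(P_\theta,\nu)=1$. Now apply Theorem 2. ∎

## 4 Sharp bounds for distance-based attacks

### 4.1 Metric spaces with midpoints

A measure $m$ chosen in advance can be wasteful, so we now learn it from the data. Let $\mathcal X$ be a compact metric space in which every two points have a midpoint. For $0<\delta<1$, put
$$
r_j=(1-\delta+j\delta/3)\,\varepsilon,\qquad j=0,1,2,3.
$$

**Definition 3 (Domination number).** Let $D$ be the least integer such that, for each $j\in\{0,1,2\}$, every finite set $A\subseteq\mathcal X$ has a subset $A_0$ of at most $D$ points with $A^{r_j}\subseteq A_0^{r_{j+1}}$.

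Given $n$ samples of each class, join points of opposite classes whose distance is at most $2r_1$. Let $Mn$ be the size of a maximum matching in this graph. By König's theorem, there is a vertex cover of the same size. Delete it, and let $h$ be the nearest-neighbour rule on the remaining points, as in Yang et al. (2020).

**Proposition 1 (Estimating and defending).** *Let $n\ge D$ and $\Delta:=\sqrt{2D\log(2en/D)/n}$. Then*
$$
O_{(1-\delta)\varepsilon}(P)-2\Delta\le\mathbb EM\le O_\varepsilon(P),\qquad
\mathbb E\,\mathsf{err}_{(1-\delta)\varepsilon}(h)\le\tfrac12O_\varepsilon(P)+\Delta.
$$

**Theorem 3 (Attacking).** *For the class $\mathcal P$ of all problems on $\mathcal X$ and $0<\eta\le1$, we have $n^*(\mathcal P;\varepsilon,\delta,\eta)\le CD/\eta^3$.*

The defender needs one decision boundary, which $D$ points describe. The attacker must answer randomized classifiers, and our proof does so by covering about $1/\eta$ level sets. The next theorems show that this extra factor is unavoidable when $\delta\le\eta$.

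### 4.2 Arbitrary norms

Let $K$ be the unit ball of a norm on $\mathbb R^d$, and let $|\cdot|$ denote volume. The data lie in $K$. All budgets will be below $1$, so we may take $\mathcal X=2K$ without restricting the attacker.

Let $\mathcal P_\infty$ be the class of all problems on $K$. Let $\mathcal P_L$ be the subclass in which both distributions have density at most $L$ with respect to the uniform probability on $K$.

**Definition 4 (Smallest cap).** For a linear functional $u$ of dual norm $1$, put $K(u,t)=\{x\in K:u(x)\ge1-t\}$. Define
$$
v(t):=\min_u\ |K(u,t)|/|K|.
$$

Take $w\in K$ with $u(w)=1$. For $\lambda\ge1$, convexity gives
$$
K(u,\lambda t)-w\subseteq\lambda\,(K(u,t)-w),\qquad\text{so}\qquad v(t)\le v(\lambda t)\le\lambda^dv(t).\tag{3}
$$

**Theorem 4 (Distribution-free sample complexity).** *For every $d\ge1$, every norm, $0<\varepsilon\le1/8$ and $0<\delta,\eta\le10^{-3}$,*
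$$
C^{-d}F\le n^*(\mathcal P_\infty;\varepsilon,\delta,\eta)\le C^dF,\qquad\text{where}\quad
F:=\frac{\delta}{\varepsilon^d\,v(\delta)\,\eta^2\max(\delta,\eta)}.
$$

**Theorem 5 (Bounded densities).** *Let $L_0=2000\,d\,64^d$ and $L_0\le L<\infty$. Take $\varepsilon,\eta$ as in Theorem 4, let $0\le\delta\le10^{-3}$, and put $\sigma=\max(\delta,\eta/L)$. Uniformly over all norms,*
$$
n^*(\mathcal P_L;\varepsilon,\delta,\eta)\asymp_d\frac{\sigma}{\varepsilon^d\,v(\sigma)\,\eta^2\max(\delta,\eta)}.
$$
*In particular, for fixed $L$ and $\delta=0$, the sample complexity is of order $\varepsilon^{-d}\eta^{-2}/v(\eta)$.*

The upper bounds rest on three lemmas.

**Lemma 2 (Lenses).** *If $0<t\le1$ and $\|x-y\|\le2(1-t)r$, then $|B(x,r)\cap B(y,r)|\ge2^{-d}r^dv(t)|K|$.*

**Lemma 3 (Domination).** *Let $0<r\le1$ and $0<t\le1/2$. Every finite $A\subseteq2K$ has a subset $A_0$ of at most $2d\,144^dr^{-d}\,t/v(t)$ points with $A^r\subseteq A_0^{(1+t)r}$.*

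**Lemma 4 (Continuity in the budget).** *If $P\in\mathcal P_L$, $0<r\le1/2$ and $0<t<1$, then $O_{(1-t)r}(P)\ge O_r(P)-d\,2^dLt$.*

Lemma 3 extends to all norms the $t^{-(d-1)/2}$ bound familiar from polytope approximation (Dudley, 1974). Applied with $t=\delta/3$ and combined with (3), it gives, for $\delta\le1/2$,
$$
D\le C^d\varepsilon^{-d}\,\delta/v(\delta).\tag{4}
$$

### 4.3 Case study: $\ell_p$ attacks, and attack versus defence

For $\ell_p^d$, put $q=\min(p,2)$ if $p<\infty$, and $q=1$ if $p=\infty$.

**Lemma 5 (Sizes of caps).** *Let $0<t\le1/2$. Every norm satisfies $(t/2)^d\le v(t)\le C_d\,t^{(d+1)/2}$. For $\ell_p^d$, there is $c_p>0$ such that*
$$
c_p^d\,t^{1+(d-1)/q}\le v(t)\le C^d\,t^{1+(d-1)/q}.
$$

Substituting into Theorem 5 gives the minimax rates.

**Corollary 2.** *Fix $d$, $L\ge L_0$ and $\varepsilon\le1/8$. For $\ell_p$ attacks, as $n\to\infty$,*
$$
\inf_{\hat a}\sup_{P\in\mathcal P_L}\big[O_\varepsilon(P)-\mathbb E\,\mathsf{ov}(\hat a;P)\big]\asymp n^{-q/(3q+d-1)}.
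$$
*For an arbitrary norm, the left side lies between constant multiples of $n^{-2/(d+5)}$ and $n^{-1/(d+2)}$.*

**Corollary 3 (Attacking is harder than defending).** *Fix a norm, $L\ge L_0$ and $\varepsilon\le1/8$, and let $\eta\to0$. Over $\mathcal P_L$, a classifier with $\mathbb E\,\mathsf{err}_\varepsilon(h)\le\mathsf{err}^*_\varepsilon+\eta$ can be learned from*
$$
O\!\left(\frac{\log(1/\eta)}{\eta\,v(\eta)}\right)
$$
*samples. Learning an $\eta$-optimal attack requires at least of order $1/(\eta^2v(\eta))$ samples.*

*Proof.* Put $t=\eta/(d2^dL)$. Apply Proposition 1 with budget $\varepsilon/(1-t)$ and slack $t$. By Lemma 4, the excess error is at most $\eta/2+\Delta$. We have $\Delta\le\eta/2$ once $n\ge CD\log(1/\eta)/\eta^2$. By (3) and (4), $D=O(\eta/v(\eta))$. The second claim is Theorem 5. ∎

**Remark 1 (Deterministic attacks).** Theorem 5 also holds if the learner must return a pair of maps, as in Dohmatob (2020). The lower bound already covers maps. For the upper bound, learn with budget $(1-t)\varepsilon$ and round all outputs to a finite $t\varepsilon$-net $Z$. Rounding cannot decrease the overlap, and Lemma 4 controls the loss in budget as $t\to0$.

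Next, partition $K$ into small pieces. Draw one independent uniform variable per piece, and use it to sample from the kernel at every point of that piece. The mass sent to each $z\in Z$ keeps its mean. Its variance is at most the largest mass of a piece, which tends to zero uniformly over $\mathcal P_L$ as the partition is refined.

## 5 Concluding remarks

The optimal classifier-independent attack can be learned without smoothness assumptions, and one geometric quantity fixes its sample complexity for every norm. That complexity is polynomially larger than the defender's. So there are sample sizes at which a matching already yields a nearly optimal robust classifier, while no method yields a nearly optimal attack.

We have not closed the factor $\sqrt k$ in Corollary 1 or found the base of the exponential constants in Theorem 4. We also make no claim of computational efficiency in high dimension.

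## Appendix A Recap of main results

The main results are Theorems 4 and 5. Their upper bounds come from Theorem 1, with a uniform measure $m$ when $\delta\ge\eta$ and a learned one (Theorem 3) when $\delta<\eta$. Their lower bounds come from Theorem 2, applied to a configuration built from the smallest cap.

## Appendix B Proofs

### B.1 Proofs for Section 3

**Proof of Theorem 1.** We may assume $m\neq0$. For $0\le s<1$,
$$
\int_{\{f>s\}}k_f(x,\cdot)\,dm=c(x,\{f>s\}).
$$
For $s\ge\tau$, this is immediate from the definition. For $s<\tau$, we have $m(\Omega(x)\cap\{f\ge\tau\})\ge1$, so both sides equal $1$.

Define the affine loss $\ell_t(f)=\int\big(fk_t^1+(1-f)k_t^2\big)\,dm$. Integrate the identity above over $s$, for $f_t$ and for $1-f_t$. Since $m(\{f_t=s\})=0$ for all but countably many $s$, we get
$$
\mathbb E[\ell_t(f_t)\mid\text{past}]=\int_0^1\Big[\int c(x,\{f_t>s\})\,dP^1+\int c(x,\{f_t\le s\})\,dP^2\Big]ds\ge W(m).\tag{5}
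$$

Each response takes values in $[0,1]$ and has integral at most $1$. So its norm in $L^2(m)$ is at most $1$, and the gradient $g_t=k_t^1-k_t^2$ of $\ell_t$ has $\|g_t\|^2\le2$. For every $f:\mathcal X\to[0,1]$, clipping gives
$$
\|f_{t+1}-f\|^2\le\|f_t-f\|^2-2\gamma\langle g_t,f_t-f\rangle+2\gamma^2.
$$
Summing over $t$,
$$
\sum_t\big(\ell_t(f_t)-\ell_t(f)\big)\le\frac{m(\mathcal X)}{8\gamma}+\gamma n=\sqrt{n\,m(\mathcal X)/2}.
$$
Put $\hat q_k=\frac1n\sum_tk_t^k$. The minimum over $f$ of $\frac1n\sum_t\ell_t(f)$ is $\int\min(\hat q_1,\hat q_2)\,dm$. By (5),
$$
\mathbb E\int\min(\hat q_1,\hat q_2)\,dm\ge W(m)-\sqrt{m(\mathcal X)/(2n)}.
$$

Now put $q_k=\frac1n\sum_t\mathbb E[k_t^k\mid\text{past}]$. By construction, $\hat a_kP^k\ge q_k\,m$, so $\mathsf{ov}(\hat a;P)\ge\int\min(q_1,q_2)\,dm$. The difference $\hat q_k-q_k$ is an average of $n$ martingale differences in $L^2(m)$, each with second moment at most $1$. By Cauchy–Schwarz,
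$$
\mathbb E\|\hat q_k-q_k\|_{L^1(m)}\le\sqrt{m(\mathcal X)/n}.
$$
The theorem follows because $2+1/\sqrt2\le3$. ∎

**Proof of Theorem 2.** Fix an attack $a$ and write $t_\theta=\mathsf{TV}(a_1P_\theta,a_2\nu)$. Since $\mathsf{TV}(P_\theta,\mu)\le\alpha/2$, condition (2) gives
$$
\beta(a)\le2Jt_\theta+J\alpha.
$$

Let $\theta,\theta'$ differ in a fraction $\rho$ of their coordinates. Then $P_\theta-P_{\theta'}=\alpha\chi\mu$, where $\chi$ takes a constant value $\chi_c\in\{-1,0,1\}$ on each cell and $\int\chi^2d\mu=\rho$. Let $\psi$ equal $\chi_c$ on $S_c$, and $0$ outside the targets.

Draw $X\sim\mu$ and $Z\sim a_1(X,\cdot)$. If $Z$ lies in the target of the cell of $X$, then $\chi(X)\psi(Z)=\chi(X)^2$. Otherwise, $\chi(X)\psi(Z)\ge\chi(X)^2-2$. Hence
$$
2(t_\theta+t_{\theta'})\ge\int\psi\,d(a_1P_\theta-a_1P_{\theta'})\ge\alpha(\rho-2\beta(a))\ge\alpha(\rho-4Jt_\theta-2J\alpha).\tag{6}
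$$

Now draw $\theta$ uniformly and run the learner. Given the sample, draw $\theta'$ independently from the posterior of $\theta$. The pairs $(\theta,\hat a)$ and $(\theta',\hat a)$ have the same law, so $\mathbb Et_\theta=\mathbb Et_{\theta'}\le\eta$.

Suppose $n\le N/(2\alpha^2)=N/(3200\eta^2)$. Changing one coordinate of $\theta$ from $0$ to $1$ changes $P_\theta$ by a $\chi^2$-divergence of $\alpha^2/N$. By Pinsker's inequality, the two laws of the sample are within total variation $\sqrt{n\alpha^2/(2N)}\le1/2$. So any guess of $\theta_i$ from the sample is wrong with probability at least $1/4$, and $\mathbb E\rho\ge1/4$.

Taking expectations in (6) gives $4\eta\ge40\eta\,(1/4-84J\eta)$. This is false when $J\eta\le10^{-3}$. ∎

### B.2 Proofs for Section 4.1

**Lemma 6.** *Let $(r,r')=(r_j,r_{j+1})$. Let $Q_n$ be the empirical measure of $n\ge D$ samples from a distribution $Q$. Then, with suprema over closed sets,*
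$$
\mathbb E\sup_A\big[Q_n(A^r)-Q(A^{r'})\big]\le\Delta,\qquad
\mathbb E\sup_A\big[Q(A^r)-Q_n(A^{r'})\big]\le\Delta.
$$

The expectations may be read as outer expectations, since the proof gives measurable majorants.

*Proof.* Introduce an independent sample with empirical measure $Q_n'$. For each set $I$ of at most $D$ points of the pooled sample, put $G_I=(\mathcal X\setminus I^{r'})^r$.

Given $A$, let $T$ be the set of pooled points outside $A^{r'}$. Choose $I\subseteq T$ with at most $D$ points and $T^r\subseteq I^{r'}$. Since $A$ misses $I^{r'}$, we have $A^r\subseteq G_I$. Since $T^r\subseteq I^{r'}$, the set $G_I$ misses $T$. Thus
$$
\mathbf 1_{A^r}\le\mathbf 1_{G_I}\le\mathbf 1_{A^{r'}}\quad\text{on the pooled sample}.
$$

By Jensen's inequality and symmetry, both expectations are at most $\mathbb E\max_I(Q_n-Q_n')(G_I)$. The family $(G_I)$ has at most $(2en/D)^D$ members. It is unchanged by swapping the $i$th points of the two samples. Under independent random swaps, each $(Q_n-Q_n')(G_I)$ is centred and sub-Gaussian with variance proxy $1/n$. The maximal inequality for finitely many sub-Gaussian variables gives the bound $\Delta$. ∎

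**Proof of Proposition 1.** Let $U$ and $V$ be the remaining points of classes 1 and 2, so that $\operatorname{dist}(U,V)>2r_1$. With $\operatorname{dist}(z,\emptyset)=\infty$, define the closed sets
$$
A_1=\{z:\operatorname{dist}(z,V)\le\operatorname{dist}(z,U)\},\qquad
A_2=\{z:\operatorname{dist}(z,U)\le\operatorname{dist}(z,V)\}.
$$
They cover $\mathcal X$, and $A_k$ contains every point that $h$ does not label $k$. The set $A_1^{r_1}$ misses $U$, and $A_2^{r_1}$ misses $V$. So the empirical measures satisfy $P_n^1(A_1^{r_1})+P_n^2(A_2^{r_1})\le M$. By Lemma 6,
$$
\mathbb E\big[P^1(A_1^{r_0})+P^2(A_2^{r_0})\big]\le\mathbb EM+2\Delta.
$$

The bracket is at least $2\,\mathsf{err}_{r_0}(h)$. It is also at least $O_{r_0}(P)$, because the midpoint of any pair at distance at most $2r_0$ lies in $A_1$ or $A_2$.

Finally, the matching defines a partial coupling of $P_n^1$ and $P_n^2$ of mass $M$, carried by pairs at distance at most $2r_1$. Its expectation is such a partial coupling of $P^1$ and $P^2$, and it extends to a coupling. Hence $\mathbb EM\le O_{r_1}(P)\le O_\varepsilon(P)$. ∎

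**Proof of Theorem 3.** We use $n$ samples of each class to choose $m$, and $n$ fresh ones to run Algorithm 1.

*Step 1: a finite game.* Let $Z$ be a set of midpoints of the matched pairs, and put $J=\lceil6/\eta\rceil$. The attacker picks $H\subseteq Z$ with at most $2JD$ points. The defender picks $S\subseteq Z$. The attacker receives
$$
\Psi(H,S)=P_n^1\big((H\cap S)^{r_2}\big)+P_n^2\big((H\setminus S)^{r_2}\big).
$$

Consider a random $S$, and put $f(z)=\mathbb P(z\in S)$. For $j=1,\dots,J$, apply Definition 3 with radii $(r_1,r_2)$ to the sets $\{f\ge j/J\}$ and $\{1-f\ge j/J\}$. Let $H$ be the union of the $2J$ resulting subsets.

Take a matched pair $(x,y)$ with midpoint $z$. If $j=\lfloor Jf(z)\rfloor\ge1$, then some $z'\in H$ within distance $r_2$ of $x$ has $f(z')\ge j/J$. So, whatever the value of $j$,
$$
\mathbb P\big(x\in(H\cap S)^{r_2}\big)\ge f(z)-1/J.
$$
Likewise, $\mathbb P\big(y\in(H\setminus S)^{r_2}\big)\ge1-f(z)-1/J$. Summing over matched pairs gives $\mathbb E_S\Psi(H,S)\ge M-2/J$.

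By von Neumann's minimax theorem, there is a distribution $\pi$ on the sets $H$ such that $\mathbb E_\pi\Psi(H,S)\ge M-2/J$ for every $S$. It can be chosen measurably in the sample, since only finitely many payoff matrices occur.

*Step 2: from the sample to the population.* Put $m(\{z\})=\pi(z\in H)$ for $z\in Z$. Then $m(\mathcal X)\le2JD\le14D/\eta$. The union bound gives
$$
c(x,A)\ge\pi\big(x\in(H\cap A)^{\varepsilon}\big).
$$
Apply Lemma 6 to both classes with radii $(r_2,r_3)$, where $r_3=\varepsilon$, and then apply Proposition 1. This yields
$$
\mathbb EW(m)\ge\mathbb EM-2/J-2\Delta\ge O_{(1-\delta)\varepsilon}(P)-\eta/3-4\Delta.
$$

*Step 3: learning the attack.* Theorem 1 costs a further $3\sqrt{14D/(\eta n)}$. Take $n=\lceil CD/\eta^3\rceil$ with $C$ large. Then this term is at most $\eta/3$. So is $4\Delta$, because $\eta\log(1/\eta)$ is bounded. ∎

### B.3 Proofs of the geometric lemmas

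We use an inequality of Kneser (1951): for compact $A$ and $0<r\le r'$,
$$
|A^{r'}|\le(r'/r)^d|A^r|.\tag{7}
$$
It holds for every norm. For finite $A$, the triangle inequality shows that the Voronoi cells, with ties broken by index, are star-shaped about their sites. Contracting each cell towards its site by the factor $r/r'$ proves (7). The compact case follows by taking finer and finer finite nets of $A$.

**Proof of Lemma 2.** Take $r=1$ and put $b=(x-y)/2$, an interior point of $K$. Let $\xi$ minimize $I(\xi)=\int_Ke^{\langle\xi,z-b\rangle}dz$. Write $I$ for the minimum and $g(z)=e^{\langle\xi,z-b\rangle}\mathbf 1_K(z)$.

The density $g/I$ has mean $b$ and differential entropy $\log I$. The set $\{g\ge1\}$ contains a cap of width $t$, because $\|b\|\le1-t$. Hence $I\ge v(t)|K|$. Also,
$$
(g*g)(2b)=|K\cap(2b-K)|=|B(x,1)\cap B(y,1)|.
$$

We now use an entropy argument of Cover and Zhang (1994). Let $X,X'$ be independent with density $g/I$. Their average lies in $K$ and has mean $b$, so its entropy is at most $\log I$ by Gibbs' inequality. Thus $X+X'$ has entropy at most $\log(2^dI)$.

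The density $(g*g)/I^2$ of $X+X'$ is log-concave with mean $2b$. By Jensen's inequality, its logarithm at $2b$ is at least minus its entropy. Therefore $(g*g)(2b)\ge2^{-d}I$. ∎

**Proof of Lemma 3.** The ball $2K$ is covered by at most $(9/r)^d$ balls of radius $r/2$. So it suffices to find at most $2d\,16^dt/v(t)$ points when $A$ is nonempty and has diameter at most $r$.

Choose points greedily. Suppose some $x$ with $\operatorname{dist}(x,A)=r$ is farther than $(1+t)r$ from all chosen points $z_i$. Call it $x_j$, and choose $z_j\in A$ with $\|x_j-z_j\|=r$. The points $z_j$ are distinct, so the process stops. Let $A_0$ be the set of chosen points $z_j$.

*Covering.* Fix $z\in A$. Every $x\in A^r$ lies on a segment from $z$ to a point $x'$ with $\operatorname{dist}(x',A)=r$. Some ball $B(z_i,(1+t)r)$ contains $x'$. It also contains $z$, since $A$ has diameter at most $r$. By convexity, it contains $x$.

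*Counting.* Put $\rho=(1+t)r/2$ and $\Lambda_i=B(x_i,\rho)\cap B(z_i,\rho)$. These lenses are pairwise disjoint, because $\|x_j-z_i\|>2\rho$ for $i<j$. Since $r\le2\rho(1-t/2)$, Lemma 2 and (3) give
$$
|\Lambda_i|\ge8^{-d}r^dv(t)|K|.
$$
All the lenses lie in the shell $\{r-\rho\le\operatorname{dist}(\cdot,A)\le\rho\}$. By (7), its volume is at most
$$
\Big(1-\Big(\frac{1-t}{1+t}\Big)^d\Big)|A^\rho|\le2dt\,(2r)^d|K|.
$$
Dividing the two bounds gives the count. ∎

**Proof of Lemma 4.** In (1) we may take $U\subseteq K$. Then $U^{2r}\subseteq2K$. By (7),
$$
|U^{2r}\setminus U^{2(1-t)r}|\le dt\,2^d|K|.
$$
This set therefore has $P^2$-measure at most $d\,2^dLt$. ∎

**Proof of Lemma 5.** Take $w\in K$ with $u(w)=1$, and normalize volume as $ds\,dy$ in the coordinates $sw+y$, $y\in\ker u$. By convexity and Brunn's theorem,
$$
\tfrac2d|K\cap\ker u|\le|K|\le2|K\cap\ker u|.\tag{8}
$$

*Lower bounds.* Every cap $K(u,t)$ contains $(1-t/2)w+(t/2)K$. This gives the general lower bound, and the one for $p=\infty$.

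For $p<\infty$, we have $\|w+y\|+\|w-y\|\le2+C_p\|y\|^q$ (Lindenstrauss and Tzafriri, 1979, Section 1.e). If $y\in\ker u$, then $\|w-y\|\ge1$, and so $\|w+y\|\le1+C_p\|y\|^q$. Hence $K(u,t)$ contains the cone with apex $w$ and base
$$
(1-t)\big(w+(t/C_p)^{1/q}(K\cap\ker u)\big).
$$
Together with (8), this gives the lower bound for $\ell_p$.

*Upper bounds.* Suppose a centred ellipsoid $E\supseteq K$ touches $\partial K$. The cap of $K$ at the contact point lies in the corresponding cap of $E$, whose volume is at most $d\,t(2t)^{(d-1)/2}|E|$. John's theorem provides such an $E$ with $|E|\le d^{d/2}|K|$. For $2\le p<\infty$, the Euclidean ball of radius $d^{1/2-1/p}$ is such an $E$, with $|E|\le C^d|K|$.

For $p\le2$, the cap at the first basis vector lies in $[1-t,1]\times(pt)^{1/p}B_p^{d-1}$, and (8) applies. For $p=\infty$, the cap for $u(x)=\frac1d\sum_ix_i$ lies in a simplex of volume $(td)^d/d!\le(et)^d$. ∎

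### B.4 Proofs of Theorems 4 and 5

**Upper bound in Theorem 4.** Suppose $\delta\ge\eta$. Let $m$ be Lebesgue measure on $2K$, multiplied by $2^d/(\varepsilon^dv(\delta)|K|)$. Lemmas 1 and 2 give $W(m)\ge O_{(1-\delta)\varepsilon}(P)$. Since $m(\mathcal X)=4^d/(\varepsilon^dv(\delta))$, Theorem 1 gives the claim. If $\delta<\eta$, use Theorem 3 and (4). ∎

Both lower bounds follow from one construction.

**Lemma 7.** *Let $0<s,\eta\le10^{-3}$ and $0<\varepsilon\le1/8$. There is a family of problems on $K$, with $O_{(1-s)\varepsilon}=1$ and densities at most $L_0\max(1,\eta/s)$, on which any learner that achieves expected overlap at least $1-\eta$ with budget $\varepsilon$ needs*
$$
n>\frac{s}{3200\,L_0\,\varepsilon^d\,v(s)\,\eta^2\max(s,\eta)}.
$$

*Proof.* Rescale so that the budget is $1$ and the data lie in $RK$, where $R=1/\varepsilon\ge8$. Let $u$ attain $v(s)$, and take $w\in K$ with $u(w)=1$. Put
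$$
\Gamma=K(u,s)-w,\qquad H=\ker u.
$$
The set $\Gamma$ is convex, contains $0$ and $-sw$, and lies in $2K\cap\{-s\le u\le0\}$. We normalize volume as in (8).

*Step 1: a packing.* Let $Y\subseteq(R/4)K\cap H$ be maximal such that the sets $y+4\Gamma$, $y\in Y$, are pairwise disjoint. By maximality, the sets $y+4\big((\Gamma-\Gamma)\cap H\big)$ cover $(R/4)K\cap H$.

The convex body $\Gamma-\Gamma$ contains $\pm sw$, so it contains a double cone over its section by $H$. We also use the inequality $|\Gamma-\Gamma|\le4^d|\Gamma|$ of Rogers and Shephard (1957). With (8), these give
$$
\frac{2s}d\,|(\Gamma-\Gamma)\cap H|\le|\Gamma-\Gamma|\le4^dv(s)|K|\le2\cdot4^dv(s)|K\cap H|.
$$
Therefore
$$
\#Y\ge\Big(\frac R{16}\Big)^{d-1}\frac{s}{d\,4^d\,v(s)}.
$$

*Step 2: the configuration.* Put $J=\lfloor1/(1000\max(s,\eta))\rfloor\ge1$. For integers $0\le b<\lfloor R/8\rfloor$ and $1\le j\le2J$, define the heights
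$$
h_{bj}=6b+4sj\in[6b+4s,\,6b+1].
$$
To each centre $c=h_{bj}w+y$, with $y\in Y$, attach the cell $c+\Gamma$, its uniform distribution $\mu_c$, and the target
$$
S_c=(c+w+4\Gamma)\cap\{h_{bj}+1-3s\le u\le h_{bj}+1\}.
$$
The cells are pairwise disjoint, and so are the targets. At different heights they are separated by $u$, and at equal heights by the choice of $Y$.

For fixed $b$ and $y$, pair the lower cell $j=2i-1$ with the upper cell $j=2i$. These play the roles of $\mu_{\cdot,0}$ and $\mu_{\cdot,1}$ in Definition 2. The number of pairs is
$$
N=\lfloor R/8\rfloor\,J\,\#Y\ge\frac{R^d\,s}{L_0\,v(s)\max(s,\eta)}.\tag{9}
$$

Let $\nu$ be $\mu$ translated by $2(1-s)w$. Every centre has norm at most $R-5$, so all these measures are supported in $RK$. Relative to the uniform probability on $RK$, the densities of $\nu$ and of every $P_\theta$ are at most
$$
R^d/(Nv(s))\le L_0\max(1,\eta/s).
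$$

*Step 3: the classes can be confused perfectly.* Draw $X\sim\mu$ and put $X_2=X+2(1-s)w$. If $X$ lies in the lower cell of the $i$th pair, put $X_1=X+4sw$ with probability $\alpha\theta_i$. Otherwise put $X_1=X$. Then $X_1\sim P_\theta$, $X_2\sim\nu$ and $\|X_1-X_2\|\le2(1-s)$. Hence $O_{1-s}(P_\theta,\nu)=1$.

*Step 4: rigidity.* After any attack, points of either class that come from block $b$ satisfy $6b-1\le u\le6b+4$. These slabs are disjoint for different $b$. On the $b$th slab, define
$$
\varphi(z)=\#\{j:\ u(z)\ge h_{bj}+1-3s\}\in[0,2J],
$$
and put $\varphi=0$ off the slabs.

A class-2 point from layer $(b,j)$ starts with $u\ge h_{bj}+2-3s$. After the attack it has $\varphi\ge j$.

A class-1 point $x\in c+\Gamma$ from layer $(b,j)$ is sent to some $z$ with $u(z)\le h_{bj}+1$. So $\varphi(z)\le j$. If $\varphi(z)=j$, then $u(z-x)\ge1-3s$. By (3),
$$
z-x\in K(u,3s)\subseteq w+3\Gamma,
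$$
and hence $z\in S_c$. Thus a point that misses its target has $\varphi(z)\le j-1$.

The layer index $j$ has the same law under $\mu$ and $\nu$. Consequently,
$$
\beta(a)\le\int\varphi\,d(a_2\nu-a_1\mu)\le2J\cdot\mathsf{TV}(a_1\mu,a_2\nu).
$$
The configuration is rigid, and $\eta\le1/(1000J)$. Theorem 2 and (9) finish the proof. ∎

**Lower bound in Theorem 4.** Apply Lemma 7 with $s=\delta$. ∎

**Proof of Theorem 5.** For the upper bound, put $s=\max\big(\delta,\ \eta/(2d\,2^dL)\big)$. By Lemma 4,
$$
O_{(1-s)\varepsilon}(P)\ge O_{(1-\delta)\varepsilon}(P)-\eta/2\qquad\text{for all }P\in\mathcal P_L.
$$
Apply Theorem 4 with slack $s$ and accuracy $\eta/2$.

For the lower bound, put $s=\max(\delta,L_0\eta/L)\le10^{-3}$. The problems of Lemma 7 then belong to $\mathcal P_L$. They have $O_{(1-\delta)\varepsilon}=1$, because $s\ge\delta$.

In both cases $s\asymp_d\sigma$, so $v(s)\asymp_dv(\sigma)$ by (3). In both cases we also have $\max(s,\eta)=\max(\delta,\eta)$. The two bounds therefore agree up to factors depending only on $d$. ∎
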